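\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xhdr}[1]{\paragraph*{#1}}

\title{Graph Cluster Randomization, One Coin at a Time:\\
A Short Proof of the Linear Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment spills over along the edges of a network, an experimenter can gain precision by tossing one coin for each cluster of users. Ugander, Karrer, Backstrom and Kleinberg proved that on a restricted-growth graph, a 3-net clustering makes the variance of the Horvitz--Thompson estimator at most linear in the degree, whereas tossing one coin per user can make it exponential.

We give a short, self-contained proof that sums the variance over coins instead of over pairs of users. It needs no joint exposure probabilities and no dependency graph. It covers full, fractional and absolute neighborhood exposure on graphs with arbitrary degrees, and it improves the original constants. The same identity gives the exponential lower bound.
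\end{abstract}

\section{Introduction}

A new messaging feature is worth little to a user whose friends lack it. To learn what would happen if everyone had such a feature, an experiment must therefore treat whole neighborhoods, and assigning users independently rarely does so. Graph cluster randomization, introduced by Ugander, Karrer, Backstrom and Kleinberg \cite{UKBK}, partitions the network and assigns each part by a single coin toss. Inverse probability weighting \cite{HT,AS} then estimates the average treatment effect without bias. The question is how large the variance is.

\xhdr{The Linear Variance Bound}
The main theorem of \cite{UKBK}, its Proposition~4.4, concerns graphs in which a ball of positive radius grows by a factor of at most $\kappa$ with each further hop. It says that under a 3-net clustering of such a graph, the variance is at most linear in the degree. We prove it in the form
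\begin{equation}\label{eq:main}
\Var[\hat\tau]\;\le\;\frac{\kappa^2(d+1)\,Y_M^2}{n}\Big(p^{-K}+(1-p)^{-K}\Big).
\end{equation}
Here $n$ is the number of users, $d$ the maximum degree, $p$ the treatment probability, and $Y_M$ a bound on the responses. The exponent is $K=\kappa^3$ for regular graphs and $K=\kappa^6$ in general. For regular graphs, the estimates in \cite{UKBK} add up to the larger quantity
\[
\frac{Y_M^2}{n}\Big[p^{-K}+(1-p)^{-K}+\kappa^5(d+1)\big(p^{-2K-1}+(1-p)^{-2K-1}\big)\Big].
\]
The extension to arbitrary degrees is only sketched there.

\xhdr{From Pairs to Coins}
The original proof splits the variance into a treatment term, a control term and a covariance. It expands each over pairs of users by means of joint exposure probabilities, finds and counts the pairs that can be dependent, and estimates their contributions. Later work restates the bound with the factor $\kappa^5p^{-\kappa^6}$ \cite[Eq.~(2.5)]{UY} and reuses its counts for other estimators and designs \cite{EKUY,JKY}. The closest recent treatment is that of Karwa and Airoldi \cite[Propositions~F.4.3 and~F.4.5]{KA}, who show that for full neighborhood exposure the design attains the minimax rate $(\bar d+1)/n$, where $\bar d$ is the average degree. They shorten the pairwise calculation by applying Cauchy--Schwarz to the dependent pairs.

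We do not examine pairs of users at all. We toss the coins one after another and record how much each toss moves each user's expected contribution. Moves caused by different tosses are orthogonal, and the coin of a cluster moves only the users within three hops of its center. The proof thus rests on a single relation, that of a user and a center being at most three hops apart. Each center is related to at most $\kappa^2(d+1)$ users, and each user to at most $K$ centers. These are the two numbers in \eqref{eq:main}.

\xhdr{Summary}
Our contribution is this route to the theorem; the tools are known. Proposition~\ref{p:coins} is the variance drop lemma of Madiman and Barron \cite[Lemma~2]{MB}, whose idea goes back to Hoeffding \cite{Ho}. We prove it in a few lines with the martingale decomposition familiar from the Efron--Stein inequality \cite[Section~3.1]{BLM}, an inequality that Viviano et al.\ \cite{V} have applied to cluster assignments for a different estimator. The sign argument in our lower bound is a standard way of proving Harris's inequality \cite{Ha}. Counting centers by packing their neighborhoods is the idea of \cite[Proposition~4.2]{UKBK}. We keep it, but measure the packing against its smallest ball, which removes the separate comparison of nearby degrees that \cite{UKBK} proposes for irregular graphs.

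Section~2 sets up the experiment, Section~3 decomposes the variance, Section~4 derives the bounds, and Section~5 concludes. The whole proof of \eqref{eq:main} consists of Propositions~\ref{p:coins} and~\ref{p:upper}, and it relies on no cited result.

\section{Exposure conditions}

Let $G$ be an undirected graph on the vertices $1,\dots,n$, with degrees $d_i$ and maximum degree $d$. Write $B_r(i)$ for the ball of radius $r$ about $i$ in the shortest-path metric. An assignment $z\in\{0,1\}^n$ puts $i$ in treatment if $z_i=1$ and in control if $z_i=0$.

\xhdr{Neighborhood Exposure}
Fix a threshold $t_i\in[0,d_i]$ for each vertex. For $x\in\{0,1\}$, vertex $i$ is \emph{exposed to $x$} under the assignments in
\[
\sigma_i^x=\{z:\ z_i=x,\text{ and } z_w=x \text{ for at least $t_i$ neighbors $w$ of $i$}\}.
\]
The full, $q$-fractional and $k$-absolute conditions of \cite{UKBK} are the cases $t_i=d_i$, $t_i=qd_i$ and $t_i=\min(k,d_i)$. Exposure is determined by the values of $z$ on $B_1(i)$, and $i$ is exposed to $x$ whenever these values all equal $x$.

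\xhdr{Responses}
As in \cite{UKBK}, the exposure conditions are assumed to be correctly specified: the response of $i$ is a fixed number $Y_i^x$ throughout $\sigma_i^x$. The quantity to be estimated is $\tau=\frac1n\sum_i(Y_i^1-Y_i^0)$.

\section{Randomization and variance}

\subsection{The estimator}

Partition the vertices into clusters $C_1,\dots,C_m$ and fix $p\in(0,1)$. Toss independent Bernoulli$(p)$ coins $X_1,\dots,X_m$, and set $Z_i=X_j$ for $i\in C_j$. The exposure probabilities $\pi_i^x=\Pr[Z\in\sigma_i^x]$ are positive, and the Horvitz--Thompson estimator is
\[
\hat\tau=\frac1n\sum_{i=1}^n\xi_i,\qquad
\xi_i=\frac{Y_i^1\,\mathbf 1[Z\in\sigma_i^1]}{\pi_i^1}-\frac{Y_i^0\,\mathbf 1[Z\in\sigma_i^0]}{\pi_i^0}.
\]
Since $\sigma_i^1$ and $\sigma_i^0$ are disjoint,
\begin{equation}\label{eq:moments}
\E[\xi_i]=Y_i^1-Y_i^0,\qquad
\E[\xi_i^2]=\frac{(Y_i^1)^2}{\pi_i^1}+\frac{(Y_i^0)^2}{\pi_i^0}.
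\end{equation}

\subsection{One coin at a time}

The following proposition passes from single vertices to their sum. It holds for any clustering of any graph.

\begin{proposition}\label{p:coins}
If each coin affects at most $R$ of the functions $\xi_1,\dots,\xi_n$, then
$\Var\big[\sum_i\xi_i\big]\le R\sum_i\Var[\xi_i]$.
\end{proposition}

\begin{proof}
Let
\[
\Delta_{ij}=\E[\xi_i\mid X_1,\dots,X_j]-\E[\xi_i\mid X_1,\dots,X_{j-1}],
\]
so that $\xi_i-\E[\xi_i]=\sum_j\Delta_{ij}$. For $j<l$ and any $i,i'$ we have $\E[\Delta_{ij}\Delta_{i'l}]=0$, because given $X_1,\dots,X_{l-1}$ the first factor is fixed and the second has mean zero. Hence
\begin{equation}\label{eq:identity}
\Var\Big[\sum_i\xi_i\Big]=\sum_j\E\Big[\Big(\sum_i\Delta_{ij}\Big)^2\Big],
\qquad
\sum_i\Var[\xi_i]=\sum_j\E\Big[\sum_i\Delta_{ij}^2\Big].
\end{equation}
As the coins are independent, $\Delta_{ij}=0$ unless $X_j$ affects $\xi_i$. So for each $j$ at most $R$ terms are nonzero, and Cauchy--Schwarz gives $(\sum_i\Delta_{ij})^2\le R\sum_i\Delta_{ij}^2$.
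\end{proof}

\section{Bounds under restricted growth}

We now specialize to the graphs and clusterings of \cite{UKBK}.

\begin{definition}
$G$ has \emph{restricted growth} with constant $\kappa$ if $|B_{r+1}(v)|\le\kappa|B_r(v)|$ for every vertex $v$ and every integer $r\ge1$.
\end{definition}

\subsection{Net clusterings and an example}

A \emph{3-net clustering} is built greedily. As long as some vertex is at distance at least 3 from all centers chosen so far, one such vertex is made a center. Then every vertex joins the cluster of a nearest center. By construction, \emph{distinct centers are at distance at least 3, and every vertex is within distance 2 of the center of its cluster.} We use nothing else about the clustering.

For an example, let $G$ be a disjoint union of cliques of size $d+1$, so that $\kappa=1$ and the clusters are the cliques. Let all responses equal $Y_M$. The $d+1$ terms $\xi_i$ of a clique coincide, and by \eqref{eq:moments} each has variance $Y_M^2(p^{-1}+(1-p)^{-1})$. Different cliques are independent, so
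\[
\Var[\hat\tau]=\frac{(d+1)Y_M^2}{n}\big(p^{-1}+(1-p)^{-1}\big).
\]
Thus at $\kappa=1$ the bound \eqref{eq:main} is attained exactly, for every $d$ and $p$.

\subsection{Lower and upper bounds}

We first read off from \eqref{eq:identity} what happens without clustering. This recovers \cite[Proposition~4.3]{UKBK} and is not needed for the upper bound.

\begin{proposition}\label{p:lower}
Let $G$ be any graph and suppose $Y_i^x\ge Y_m>0$ for all $i$ and $x$. With single-vertex clusters and full neighborhood exposure,
\[
\Var[\hat\tau]\ge\frac{Y_m^2}{n^2}\sum_{i=1}^n\Big(p^{-(d_i+1)}+(1-p)^{-(d_i+1)}\Big).
\]
\end{proposition}

\begin{proof}
With $g(x)=\E[\xi_i\mid X_1,\dots,X_{j-1},X_j=x]$ we have $\Delta_{ij}=(X_j-p)(g(1)-g(0))$. Since $\xi_i$ is nondecreasing in every coin, $g(1)\ge g(0)$. So for fixed $j$ no two of the $\Delta_{ij}$ have opposite signs, and $(\sum_i\Delta_{ij})^2\ge\sum_i\Delta_{ij}^2$. By \eqref{eq:identity}, $n^2\Var[\hat\tau]\ge\sum_i\Var[\xi_i]$. By \eqref{eq:moments},
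\[
\Var[\xi_i]=(Y_i^1)^2\Big(\frac1{\pi_i^1}-1\Big)+(Y_i^0)^2\Big(\frac1{\pi_i^0}-1\Big)+2Y_i^1Y_i^0
\ \ge\ Y_m^2\Big(\frac1{\pi_i^1}+\frac1{\pi_i^0}\Big).
\]
Finally, $\pi_i^1=p^{d_i+1}$ and $\pi_i^0=(1-p)^{d_i+1}$.
\end{proof}

Now we prove the main theorem.

\begin{proposition}\label{p:upper}
Let $G$ have restricted growth with constant $\kappa$, and suppose $|Y_i^x|\le Y_M$ for all $i$ and $x$. For every 3-net clustering and all thresholds $t_i\in[0,d_i]$, in particular for full, $q$-fractional and $k$-absolute neighborhood exposure,
\[
\Var[\hat\tau]\le\frac{\kappa^2(d+1)\,Y_M^2}{n}\Big(p^{-K}+(1-p)^{-K}\Big),
\]
where $K=\kappa^3$ if $G$ is regular and $K=\kappa^6$ otherwise.
\end{proposition}

\begin{proof}
Let $S_i$ be the set of centers in $B_3(i)$. It contains the center of every cluster that meets $B_1(i)$. So the coins of $S_i$ determine $\xi_i$, and $i$ is exposed to $x$ if they all show $x$.

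Let $u\in S_i$ have least degree. The balls $B_1(v)$, $v\in S_i$, are disjoint and lie in $B_4(i)$, so
\[
|S_i|\le\frac{|B_4(i)|}{|B_1(u)|}\le K.
\]
The last step is restricted growth, using $|B_1(u)|=|B_1(i)|$ if $G$ is regular and $B_4(i)\subseteq B_7(u)$ otherwise. Hence $\pi_i^1\ge p^K$ and $\pi_i^0\ge(1-p)^K$, and \eqref{eq:moments} gives
\[
\Var[\xi_i]\le Y_M^2\big(p^{-K}+(1-p)^{-K}\big).
\]
The coin of a center $v$ affects $\xi_i$ only if $i\in B_3(v)$, and $|B_3(v)|\le\kappa^2(d+1)$. Apply Proposition~\ref{p:coins} with $R=\kappa^2(d+1)$ and divide by $n^2$.
\end{proof}

The argument also yields the average-degree rate of \cite{KA}, for all three exposure conditions. If $v$ is the center of $C_j$ and $i\in B_3(v)$, then $|B_3(v)|\le|B_6(i)|\le\kappa^5(d_i+1)$. The Cauchy--Schwarz step can therefore be written as $(\sum_i\Delta_{ij})^2\le\kappa^5\sum_i(d_i+1)\Delta_{ij}^2$. Taking expectations and summing over $j$ gives \eqref{eq:main} with $\kappa^5(\bar d+1)$ in place of $\kappa^2(d+1)$.

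\section{Conclusion}

Once the variance is summed over coins, both the linear upper bound and the exponential lower bound come from comparing the square of a sum with a sum of squares. The upper bound uses that the sum has few terms, and the lower bound that the terms share a sign.

The upper bound does depend on exposure being local. Under the core exposure conditions of \cite{UKBK}, which lie outside the theorem, one coin can change the exposure of very distant vertices. The identity \eqref{eq:identity} remains valid there, and it would be interesting to know when the distant terms are small enough to leave a useful bound.

\end{document}
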